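# Leave One Date Out: A Short Proof of the Limit Theorem for Large Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Didisheim, Ke, Kelly, and Malamud (2024) derive the limiting out-of-sample mean, variance, Sharpe ratio, and pricing error of a ridge stochastic discount factor whose dimension grows with the sample. We give a short, self-contained proof of all four formulas. It uses one random matrix limit, that of the leverage of a single date, and we prove that limit directly. The mean then follows from the estimator's first-order condition, and the variance follows by differentiating a scalar identity. The proof covers misspecified models, arbitrary risk premia, and non-Gaussian signals with six moments.

## 1 Introduction

The main theorem of Didisheim, Ke, Kelly, and Malamud (2024, Theorem 3; DKKM henceforth) describes a stochastic discount factor (SDF) estimated from $P$ factors and $T$ dates when $P/T\to c$. With ridge penalty $z$, the estimated portfolio earns the mean return of the population portfolio with a larger penalty $Z^*$. Its variance has an extra term, governed by $G=dZ^*/dz-1$. DKKM call these effects implicit shrinkage and complexity risk, and derive them in an appendix of about thirty lemmas. Our numbering and comparisons refer to their September 2024 version.

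In this paper, we derive both effects from one fact. The fitted SDF at a training date is asymptotically $z/Z^*$ times the value it would take had that date been left out.

### 1.1 Theoretical Findings

The table compares the two proofs.

| Task | DKKM | This paper |
|---|---|---|
| Managed portfolios | Moment expansions of order eight, written out for Gaussian signals (Appendices G, H) | The systematic part of the factors is negligible in norm and is dropped (Lemma 1) |
| Random matrix input | Theorems of Bai and Zhou (2008) and Knowles and Yin (2017) | One scalar limit, proved here (Lemma 2) |
| Mean | An infinite recursion in powers of the signal covariance (Appendices I, J) | Expectation of the first-order condition |
| Variance | Leave-two-out expansion of products of resolvents (Appendix K) | One derivative in $z$ |
| Pricing error | A ridgeless limit stated without proof (Lemma 31) | Monotonicity of leverage in $z$ (Lemma 3) |

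The only outside results we use are two textbook moment inequalities. We need no complex analysis, no local law, and no bound on extreme sample eigenvalues.

### 1.2 Literature Review

Most of the individual devices are known. Britten-Jones (1999) writes the Markowitz portfolio as a regression of ones on returns. The leave-one-out identity is classical (Golub et al., 1979). The proportionality of training and test errors underlies generalized cross-validation; see Jacot et al. (2020), Patil et al. (2021), Hastie et al. (2022), and Wei et al. (2022). Our variance argument is closest to this work, and differentiation in the penalty also appears in Dobriban and Wager (2018). Combining leave-one-out with a first-order condition follows El Karoui et al. (2013) and Mai and Liao (2019).

Lemma 2 is the standard Marčenko–Pastur argument on the negative real axis, as in Bai and Zhou (2008), Yaskov (2016), and Louart and Couillet (2018). Convergence of unpenalized leverages is studied by Anatolyev and Yaskov (2017). Chernov et al. (2025) analyze a regularized efficiency test related to our Lemma 3.

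The general ridge theorems closest to this problem assume more about the regressors than managed portfolios provide. Patil and Du (2023) allow arbitrary responses but require regressors that are linear in i.i.d. centered coordinates. Yaakoubi et al. (2026) require Gaussian-type concentration. Louart (2021) and Ma and Misiakiewicz (2026) approximate the whole resolvent under conditions on quadratic forms.

Our contribution is to show that DKKM's theorem needs no such approximation, and to give short arguments for the two steps particular to it, Lemmas 1 and 3. We know of no earlier proof of the theorem other than DKKM's.

Section 2 sets out the model, Section 3 states the theorem, and Section 4 concludes. The Appendix contains the complete proof.

## 2 Framework

We write $|v|$ for the Euclidean norm, $\|C\|$ for the operator norm, and $\|Y\|_p=(E|Y|^p)^{1/p}$. Constants $K$ do not depend on the dimensions. Limits are taken as $N,P,T\to\infty$ with $P/T\to c\in[0,\infty)$ and $P/P^*\to q$.

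### 2.1 Assets and Signals

There are $N$ assets and $P^*$ signals. Returns, signals, and managed portfolios are

$$
R_{t+1}=S_t\tilde F_{t+1}+\varepsilon_{t+1},\qquad S_t=\Sigma^{1/2}X_t\Psi^{1/2},\qquad F_{t+1}=S_t'R_{t+1}. \tag{1}
$$

The empirical model uses $F_t(q)$, the first $P$ coordinates of $F_t$. Let $\Psi(q)$ be the corresponding block of $\Psi$.

**Assumption 1.** *The matrices $\Sigma,\Psi$ are positive definite, with $\operatorname{tr}\Sigma=1$, $\operatorname{tr}(\Sigma^2)\to0$, and $\|\Psi\|\le K$. The eigenvalue distribution of $\Psi(q)$ converges weakly. The entries of $X_t$ are independent, with mean zero, variance one, and sixth moments at most $K$. Finally, $E|\tilde F_t|^4\le K$.*

**Assumption 2.** *(a) The triples $(X_t,\tilde F_{t+1},\varepsilon_{t+1})$ are i.i.d. over $t$. (b) $X_t$ is independent of $(\tilde F_{t+1},\varepsilon_{t+1})$. (c) $\varepsilon_t'\Sigma\varepsilon_t\to\sigma_*$ in $L^2$, for a constant $\sigma_*>0$.*

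Assumption 1 is contained in DKKM's Assumptions 1–4. Assumption 2 records conditions that their proof uses but their numbered assumptions omit. They use (a) in every leave-one-out step (Appendices F and I–K), and (b) in their Lemma 6 and Appendix G.

In place of (c), they give $\varepsilon_t$ i.i.d. standardized coordinates (their Lemma 5, applied in their equation (149)). Our condition is weaker. By (7) below, it holds for $\varepsilon_t=\Sigma_\varepsilon^{1/2}\zeta_t$ whenever $\zeta_t$ has independent standardized coordinates with bounded fourth moments, $\|\Sigma_\varepsilon\|\le K$, and $\operatorname{tr}(\Sigma\Sigma_\varepsilon)\to\sigma_*$. Appendix H shows that the theorem is false if any one of (a), (b), (c) is deleted.

Let $H$ be the limiting eigenvalue distribution of $\sigma_*\Psi(q)$, and let $h_k=\int x^k\,dH(x)$.

### 2.2 Sample and Population Estimators

Let $\hat E$ denote the average over dates $1,\dots,T$. Set $\mu=E[F_t(q)]$ and $A=E[F_t(q)F_t(q)']$. The feasible and infeasible ridge portfolios are

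$$
\hat\lambda(z)=\big(zI+\hat E[F_t(q)F_t(q)']\big)^{-1}\hat E[F_t(q)],\qquad \lambda(z)=(zI+A)^{-1}\mu. \tag{2}
$$

For $t>T$, put $\hat R^M_t=\hat\lambda(z)'F_t(q)$ and $\hat M_t=1-\hat R^M_t$. Let $\mathcal E(z;q)$ and $\mathcal V(z;q)$ be the mean and variance of $\lambda(z)'F_t(q)$, and set

$$
\mathcal S^2=\mathcal E^2/\mathcal V,\qquad \mathcal R=(1-\mathcal E)^2+\mathcal V.
$$

Following DKKM, let $m=\lim P^{-1}\operatorname{tr}\big(zI+\hat E[F_t(q)F_t(q)']\big)^{-1}$ and define

$$
\xi=\frac{c(1-zm)}{1-c(1-zm)},\qquad Z^*=z(1+\xi),\qquad G=\frac{d}{dz}(z\xi). \tag{3}
$$

For $c>0$ we prove that $m$ exists as a deterministic limit in $L^2$. For $c=0$ we have $\xi=0$, and $m$ plays no role.

### 2.3 Pricing Errors

The test assets $F_t(\bar q)$ are the first $\bar P$ factors, where $P\le\bar P\le P^*$. Let $\hat E_{OS}$ average over $T_{OS}\to\infty$ dates after $T$, with $\bar P/T_{OS}\to c_{OS}\in[0,\infty]$. The out-of-sample Hansen–Jagannathan distance is

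$$
\mathcal D^{HJ}_{OS}=\hat E_{OS}[\hat M_tF_t(\bar q)]'\;\hat E_{OS}[F_t(\bar q)F_t(\bar q)']^{+}\;\hat E_{OS}[\hat M_tF_t(\bar q)], \tag{4}
$$

where $+$ denotes the Moore–Penrose inverse.

## 3 The Limiting Behavior of the Ridge SDF

We write $a\simeq b$ for $a-b\to0$. The population moments below are evaluated at finite $P$. When they converge, as DKKM take them to, each statement becomes an equality of limits.

**Theorem 1 (DKKM, Theorem 3).** *Under Assumptions 1 and 2, the following hold for every $z>0$.*

*i.* $E[\hat R^M_{T+1}]\simeq\mathcal E(Z^*;q)$.

*ii.* $\operatorname{Var}[\hat R^M_{T+1}]\simeq\mathcal V(Z^*;q)+G\,\mathcal R(Z^*;q)$.

*iii. If the denominator $\mathcal E(Z^*;q)$ stays away from zero, then*

$$
\frac{\operatorname{Var}[\hat R^M_{T+1}]}{E[\hat R^M_{T+1}]^2}\simeq\frac{1+G}{\mathcal S^2(Z^*;q)}+G\left(\frac{1-\mathcal E(Z^*;q)}{\mathcal E(Z^*;q)}\right)^2.
$$

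*iv.* $E[\mathcal D^{HJ}_{OS}]\simeq(1+G)\,\mathcal R(Z^*;q)-(1-\mathcal E(0;\bar q))\max(1-c_{OS},0)$.

*Moreover, $Z^*$ is the unique positive solution of*

$$
\frac zZ+c\int\frac{x}{x+Z}\,dH(x)=1, \tag{5}
$$

*and if $ch_1>0$, then*

$$
z<Z^*<z+ch_1,\qquad 0<G\le ch_2z^{-2}. \tag{6}
$$

This statement makes two details of the printed one precise.

First, DKKM give (6) without $h_1$ and $h_2$. Their ranges follow when factors are scaled so that $h_2\le1$, which implies $h_1\le1$. That scaling is necessary, because $z^2G\to ch_2$ as $z\to\infty$.

Second, their part iv displays $\mathcal E(0;1)$, which is our case $\bar q=1$. Their Section 4.5 instead takes $F_t(q)$ as test assets, and then the constant must be $\mathcal E(0;q)$. Theorem 1 covers both readings.

The next three subsections describe the idea of the proof.

### 3.1 Expected Return

The first-order condition for $\hat\lambda$ says that in-sample pricing errors equal $z\hat\lambda$. In-sample values of the SDF are about $z/Z^*$ times their leave-one-out values. Expected out-of-sample pricing errors, $\mu-AE[\hat\lambda]$, are therefore about $Z^*E[\hat\lambda]$. This is the equation that defines $\lambda(Z^*)$.

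### 3.2 Variance

The mean and second moment of a ridge SDF satisfy

$$
\frac{\text{second moment}}{z^2}=-\frac{d}{dz}\,\frac{\text{mean}}{z}.
$$

This holds exactly, both in the training sample and in the population. Part i links the two means through the change of variable $z\mapsto Z^*$. The chain rule then produces the factor $dZ^*/dz=1+G$.

### 3.3 Sharpe Ratio and Pricing Error

Part iii is the ratio of part ii to the square of part i. The distance (4) equals the second moment of $\hat M$ minus the mean squared residual from regressing ones on the test assets. The same leave-one-out identity evaluates that residual, with $1-c_{OS}$ in place of $z/Z^*$.

## 4 Conclusion

Implicit shrinkage is the ratio of out-of-sample to in-sample values of the SDF, and complexity risk comes from differentiating that relation in the penalty. The asset pricing model enters only through the three estimates of Lemma 1.

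## References

Anatolyev, S. and P. Yaskov, "Asymptotics of diagonal elements of projection matrices under many instruments/regressors," *Econometric Theory*, 2017, 33, 717–738.

Bai, Z. and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statistica Sinica*, 2008, 18, 425–442.

Boucheron, S., G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

Britten-Jones, M., "The sampling error in estimates of mean-variance efficient portfolio weights," *Journal of Finance*, 1999, 54, 655–671.

Chernov, M., B. Kelly, S. Malamud, and J. Schwab, "A test of the efficiency of a given portfolio in high dimensions," Swiss Finance Institute Working Paper 25-26, 2025.

Didisheim, A., S. Ke, B. Kelly, and S. Malamud, "APT or 'AIPT'? The surprising dominance of large factor models," NBER Working Paper 33012, September 2024.

Dobriban, E. and S. Wager, "High-dimensional asymptotics of prediction: Ridge regression and classification," *Annals of Statistics*, 2018, 46, 247–279.

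El Karoui, N., D. Bean, P. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *PNAS*, 2013, 110, 14557–14562.

Golub, G., M. Heath, and G. Wahba, "Generalized cross-validation as a method for choosing a good ridge parameter," *Technometrics*, 1979, 21, 215–223.

Hastie, T., A. Montanari, S. Rosset, and R. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Annals of Statistics*, 2022, 50, 949–986.

Jacot, A., B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel, "Kernel alignment risk estimator: Risk prediction from training data," *NeurIPS*, 2020.

Knowles, A. and J. Yin, "Anisotropic local laws for random matrices," *Probability Theory and Related Fields*, 2017, 169, 257–352.

Louart, C., "Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control," arXiv:2109.02644, 2021.

Louart, C. and R. Couillet, "Concentration of measure and large random matrices with an application to sample covariance matrices," arXiv:1805.08295, 2018.

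Ma, R. and T. Misiakiewicz, "The anisotropic local law for sample covariance matrices under quadratic-form concentration," arXiv:2609.09440, 2026.

Mai, X. and Z. Liao, "High dimensional classification via regularized and unregularized empirical risk minimization," arXiv:1905.13742, 2019.

Patil, P. and J.-H. Du, "Generalized equivalences between subsampling and ridge regularization," arXiv:2305.18496, 2023.

Patil, P., Y. Wei, A. Rinaldo, and R. Tibshirani, "Uniform consistency of cross-validation estimators for high-dimensional ridge regression," *AISTATS*, 2021.

Wei, A., W. Hu, and J. Steinhardt, "More than a toy: Random matrix models predict how real-world neural representations generalize," *ICML*, 2022.

Yaakoubi, C., C. Louart, M. Tiomoko, and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146, 2026.

Yaskov, P., "A short proof of the Marchenko–Pastur theorem," *Comptes Rendus Mathématique*, 2016, 354, 319–322.

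# Appendix

## A Road Map

- Section B lists three standard inequalities.
- Section C proves the required estimates for managed portfolios.
- Section D finds the limiting leverage and proves (5) and (6).
- Sections E, F, and G prove parts i, ii–iii, and iv of Theorem 1.
- Section H, which is not part of the proof, shows why Assumption 2 is needed.

## B Auxiliary Inequalities

Let $x$ have independent centered coordinates. If $E[x_i^4]\le\kappa$ for all $i$, then for every square matrix $C$,

$$
\operatorname{Var}[x'Cx]\le2\kappa\operatorname{tr}(CC'). \tag{7}
$$

This holds because the terms $C_{ii}x_i^2$ and $(C_{ij}+C_{ji})x_ix_j$, $i<j$, are uncorrelated.

If $E[x_i^6]\le K$ for all $i$, the Marcinkiewicz–Zygmund inequality gives

$$
\|a'x\|_6\le K|a|\quad\text{for every vector }a. \tag{8}
$$

Let $Y$ be a square-integrable function of $T$ independent random vectors, and let $Y_t$ be any function of all of them except the $t$-th. The Efron–Stein inequality states that

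$$
\operatorname{Var}[Y]\le\sum_{t}E[(Y-Y_t)^2]. \tag{9}
$$

For (8) and (9), see Boucheron et al. (2013, Chapters 15 and 3).

## C Estimates for Managed Portfolios

**Lemma 1.** *Let $W$ be a deterministic $P\times P^*$ matrix with $\|W\|\le K$. Set $F=WX_t'\Sigma^{1/2}R_{t+1}$ and $\Omega=\sigma_*WW'$. Uniformly over deterministic vectors $v$ and matrices $C$:*

*(a)* $\|v'F\|_3\le K|v|$;

*(b)* $E|F'CF-\operatorname{tr}(\Omega C)|\le o(P)\,\|C\|$;

*(c)* $\operatorname{Var}[v'F]\ge(\sigma_*-o(1))\,|W'v|^2$.

When $W$ consists of the first $P$ rows of $\Psi^{1/2}$, we have $F=F_{t+1}(q)$ and $\Omega=\sigma_*\Psi(q)$.

**Proof of Lemma 1.** Drop time indices. Put $b=\Psi^{1/2}\tilde F$ and $\eta=\Sigma^{1/2}\varepsilon$, so that $E|b|^4+E|\eta|^4\le K$. By (1),

$$
F=U+V,\qquad U=WX'\Sigma Xb,\qquad V=WX'\eta.
$$

Write $a=W'v$, and diagonalize $\Sigma=\sum_i\rho_i\pi_i\pi_i'$, where $|\pi_i|=1$ and $\sum_i\rho_i=1$. Then

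$$
v'U=\sum_i\rho_i(\pi_i'Xa)(\pi_i'Xb),\qquad v'V=\eta'Xa. \tag{10}
$$

*(a)* Condition on $(b,\eta)$. By (8), $\|\pi'Xa\|_6\le K|\pi||a|$ for any fixed $\pi$ and $a$. The Hölder and Minkowski inequalities applied to (10) bound the conditional $L^3$ norm of $v'F$ by $K|a|(|b|+|\eta|)$. Now integrate over $(b,\eta)$.

*(c)* Given $(b,\eta)$, the variable $v'U=\sum_{i,j,k,l}\Sigma_{ij}a_kb_lX_{ik}X_{jl}$ is a quadratic form in the entries of $X$ with mean $a'b$. By (7),

$$
E[(v'U-a'b)^2]\le K\operatorname{tr}(\Sigma^2)|a|^2=o(1)|a|^2. \tag{11}
$$

The variance of $v'F$ is at least its expected conditional variance, $\|v'V+(v'U-a'b)\|_2^2$. Since $\|v'V\|_2^2=|a|^2E|\eta|^2$ and $E|\eta|^2\to\sigma_*$, the triangle inequality gives (c).

*(b)* Summing (11) over the $P$ coordinate vectors $v$ gives $E|U-Wb|^2=o(P)$, and hence $E|U|^2=o(P)$. Also $E|V|^2=\operatorname{tr}(WW')E|\eta|^2=O(P)$. By Cauchy–Schwarz,

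$$
E|F'CF-V'CV|\le o(P)\|C\|.
$$

Given $\eta$, the coordinates of $X'\eta$ are independent and centered. They have variance $|\eta|^2$ and, by (8), fourth moments at most $K|\eta|^4$. The matrix $W'CW$ has rank at most $P$ and norm at most $K\|C\|$. So $V'CV$ has conditional mean $|\eta|^2\operatorname{tr}(WW'C)$ and, by (7), conditional variance at most $K|\eta|^4P\|C\|^2$. Since $|\eta|^2\to\sigma_*$ in $L^2$, (b) follows. $\square$

## D Leaving Out One Date

In Sections D–F, the $F_t$ are i.i.d. copies of the vector in Lemma 1, the eigenvalue distribution of $\Omega$ tends to $H$, and constants may depend on $z$. Lemma 1(a) gives $|\mu|^2\le\|A\|\le K$.

Let $B=\hat E[F_tF_t']$ and $Q=(zI+B)^{-1}$. Define $Q_-$ and $\lambda_-$ like $Q$ and $\hat\lambda$, but with $F_1$ replaced by zero. Both are independent of $F_1$. Set

$$
e_t=1-\hat\lambda'F_t\quad(t\le T),\qquad M=1-\lambda_-'F_1,\qquad w=\frac1{1+F_1'Q_-F_1/T}\in(0,1].
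$$

Thus $e_1$ is the in-sample SDF at date 1, and $M$ is its leave-one-out value.

The vector $\hat\lambda$ minimizes $\hat E[(1-\lambda'F_t)^2]+z|\lambda|^2$. Comparing with $\lambda=0$, and doing the same for $\lambda_-$, gives

$$
\hat E[e_t^2]\le1,\qquad z|\lambda_-|^2\le1. \tag{12}
$$

We also have the exact identities

$$
QF_1=wQ_-F_1,\qquad \hat\lambda-\lambda_-=\frac MT\,QF_1,\qquad \frac{F_1'QF_1}{T}=1-w,\qquad e_1=wM. \tag{13}
$$

To check the first two, multiply by $zI+B$. Their inner products with $F_1$ give the last two. The quantity $1-w$ is the leverage of date 1.

By (13), $|QF_1|^2\le F_1'QF_1/z\le T/z$. Together with (12) and Lemma 1(a), this gives

$$
\|M\|_3\le K,\qquad E|\hat\lambda-\lambda_-|^2\le\frac{E[M^2]}{zT}\to0. \tag{14}
$$

**Lemma 2.** *Let $\theta=\theta(z)$ be the unique root in $(0,1]$ of*

$$
\theta+c\int\frac{\theta x}{z+\theta x}\,dH(x)=1. \tag{15}
$$

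*Then $w\to\theta$ in $L^p$ for every $p<\infty$, and $\operatorname{tr}(QB)/T\to1-\theta$ in $L^2$.*

**Proof of Lemma 2.** The left side of (15) is continuous and strictly increasing in $\theta$. It equals $0$ at $\theta=0$ and is at least $1$ at $\theta=1$. So the root exists and is unique.

The matrix $Q_--Q$ has rank at most one and lies between $0$ and $I/z$. For deterministic $D$, removing any one date therefore changes $\operatorname{tr}(DQ)$ by at most $\|D\|/z$. By (9), $\operatorname{Var}[\operatorname{tr}(DQ)]\le T\|D\|^2/z^2$. Combine these two facts with Lemma 1(b), applied conditionally on $Q_-$. For deterministic $C$ of bounded norm, we get

$$
E\big|F_1'CQ_-F_1-E\operatorname{tr}(\Omega CQ)\big|=o(T). \tag{16}
$$

Let $\theta_T=(1+E\operatorname{tr}(\Omega Q)/T)^{-1}$. Taking $C=I$ in (16) shows that $E|w-\theta_T|\to0$.

Next take $C=\Omega(zI+\theta_T\Omega)^{-1}$. Use $I=zQ+QB$, symmetry across dates, (13), and then (16) with $0<w\le1$:

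$$
\begin{aligned}
\operatorname{tr}C&=zE\operatorname{tr}(CQ)+E[w\,F_1'CQ_-F_1]\\
&=zE\operatorname{tr}(CQ)+\theta_TE\operatorname{tr}(\Omega CQ)+o(T)=E\operatorname{tr}(\Omega Q)+o(T).
\end{aligned}
$$

Multiplying by $\theta_T/T$ gives

$$
T^{-1}\operatorname{tr}\big(\theta_T\Omega(zI+\theta_T\Omega)^{-1}\big)=1-\theta_T+o(1).
$$

Every limit point of $\theta_T$ thus solves (15). Hence $w\to\theta$ in $L^1$, and in every $L^p$ because $w$ is bounded.

Finally, $\operatorname{tr}(QB)/T=(P-z\operatorname{tr}Q)/T$ has mean $1-E[w]$ and variance at most $1/T$. $\square$

The last claim of the lemma shows that $m$ exists when $c>0$, and that $c(1-zm)=1-\theta$. By (3),

$$
Z^*=z/\theta,\qquad dZ^*/dz=1+G,
$$

and (15) becomes (5). The left side of (5) has a strictly negative derivative in $Z$, so $Z^*$ is a smooth function of $z$.

To obtain (6), rewrite (5) as $Z^*=z+c\int xZ^*/(x+Z^*)\,dH$. This gives the bounds on $Z^*$. Differentiating in $z$ gives

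$$
G=\frac{d}{1-d},\qquad d=c\int\frac{x^2}{(x+Z^*)^2}\,dH\le\min\Big(1-\frac z{Z^*},\ \frac{ch_2}{Z^{*2}}\Big).
$$

Hence $G\le ch_2/(zZ^*)\le ch_2/z^2$, and $G>0$ when $ch_1>0$.

Parts i–iii now follow from one consequence of (13), (14), and Lemma 2:

$$
\boxed{\ \|e_1-\theta M\|_2\le\|w-\theta\|_6\,\|M\|_3\to0.\ } \tag{17}
$$

## E Proof of Theorem 1, i.: Expected Return

The first-order condition for $\hat\lambda$ is

$$
z\hat\lambda=\hat E[e_tF_t]. \tag{18}
$$

For any scalar random variable $Y$, Cauchy–Schwarz gives $|E[YF_1]|\le\|A\|^{1/2}\|Y\|_2$. Also $E[MF_1]=\mu-AE[\lambda_-]$ by independence. Take expectations in (18) and apply (17) and (14). With errors measured in Euclidean norm,

$$
zE[\hat\lambda]=E[e_1F_1]=\theta E[MF_1]+o(1)=\theta\big(\mu-AE[\hat\lambda]\big)+o(1).
$$

Dividing by $\theta$ gives $(Z^*I+A)E[\hat\lambda]=\mu+o(1)$, so

$$
\big|E[\hat\lambda]-\lambda(Z^*)\big|\to0. \tag{19}
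$$

Therefore $E[\hat R^M_{T+1}]=\mu'E[\hat\lambda]\simeq\mathcal E(Z^*)$. $\square$

## F Proof of Theorem 1, ii. and iii.: Variance and Sharpe Ratio

Let $\Gamma=(F_s'F_t/T)_{s,t\le T}$ and $e=(e_t)_{t\le T}$. Taking the inner product of (18) with each $F_s$ gives $z(\mathbf 1-e)=\Gamma e$. Thus $e=z(zI+\Gamma)^{-1}\mathbf 1$. By symmetry across dates, the function $f(z)=E[\mathbf 1'(zI+\Gamma)^{-1}\mathbf 1]/T$ satisfies

$$
f(z)=\frac{E[e_1]}{z},\qquad f'(z)=-\frac{E[e_1^2]}{z^2},\qquad 0\le f''(z)\le\frac2{z^3}. \tag{20}
$$

Its population counterpart is $\phi(y)=(1-\mathcal E(y))/y$, where $\mathcal E(y)=\mu'(yI+A)^{-1}\mu$. Since

$$
\mathcal R(y)=1-2\mathcal E(y)+\lambda(y)'A\lambda(y)=1-\mathcal E(y)+y\mathcal E'(y),
$$

we have $\phi'(y)=-\mathcal R(y)/y^2$.

By (17), (14), and (19), $E[e_1]\simeq\theta(1-\mathcal E(Z^*))$. Hence $g(z)=f(z)-\phi(Z^*(z))$ tends to zero for every $z>0$.

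On $[z,z+1]$, the second derivative $g''$ is bounded uniformly in $T$. This follows from (20), the bounds $|\mathcal E^{(k)}(y)|\le k!\,|\mu|^2y^{-k-1}$, and the smoothness of the fixed function $Z^*$. Taylor's formula then gives, for $0<\tau<1$,

$$
|g'(z)|\le|g(z+\tau)-g(z)|/\tau+K\tau.
$$

Letting $T\to\infty$ and then $\tau\to0$ shows that $g'(z)\to0$. Together with (17), this yields

$$
\frac{E[M^2]}{Z^{*2}}\simeq\frac{E[e_1^2]}{z^2}=-f'(z)\simeq(1+G)\frac{\mathcal R(Z^*)}{Z^{*2}}.
$$

Now $M$ has the same law as $1-\lambda_-'F_{T+1}$. By (14) and independence, the latter differs from $\hat M_{T+1}$ by $o(1)$ in $L^2$. Therefore

$$
E[\hat M_{T+1}^2]\simeq(1+G)\,\mathcal R(Z^*). \tag{21}
$$

Subtracting $E[\hat M_{T+1}]^2\simeq(1-\mathcal E(Z^*))^2$ proves ii. The right side of ii equals $(1+G)\mathcal V+G(1-\mathcal E)^2$, so dividing by the square of i proves iii. $\square$

## G Proof of Theorem 1, iv.: Pricing Error

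Let $\Pi$ be the orthogonal projection of $\mathbb R^{T_{OS}}$ onto the span of the test assets' return histories. Let $\hat M$ be the vector of out-of-sample SDF values. Definition (4) says that $\mathcal D^{HJ}_{OS}=|\Pi\hat M|^2/T_{OS}$. Since $\bar P\ge P$, the vector $\mathbf 1-\hat M$ lies in that span. By Pythagoras,

$$
\mathcal D^{HJ}_{OS}=\hat E_{OS}[\hat M_t^2]-L,\qquad L=|(I-\Pi)\mathbf 1|^2/T_{OS}. \tag{22}
$$

Part iv follows from (21), (22), and the next lemma.

**Lemma 3.** $E[L]\simeq(1-\mathcal E(0;\bar q))\max(1-c_{OS},0)$.

**Proof of Lemma 3.** Only the test sample is involved. We therefore rename $\bar P,T_{OS},c_{OS}$ as $P,T,c$ and apply the notation of Sections D and F to that sample. In this proof, constants do not depend on $z$.

It suffices to treat $c<1$. If $c\ge1$, keep only the first $\lfloor(1-\epsilon)T\rfloor$ test assets. This can only increase $L$, so the case $c<1$ gives $\limsup E[L]\le\epsilon$ for every $\epsilon\in(0,1)$. From now on, let $\theta_0=1-c>0$.

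Neither $L$ nor $\mathcal E(0)$ changes when the factors are multiplied by $\Psi(\bar q)^{-1/2}$. We may thus apply Lemmas 1 and 2 with $WW'=I$ and $H$ a point mass at $\sigma_*$. For large $T$, Lemma 1(c) shows that $A$ is invertible. Parts (a) and (c) together show that every affine function $Y=\alpha+v'F_1$ satisfies

$$
\|Y\|_3\le|E[Y]|+K|v|\le K\|Y\|_2. \tag{23}
$$

*Step 1: a small penalty.* Let $u_t=1-\lambda(0)'F_t$. Then $E[u_tF_t]=0$ and $E[u_t]=E[u_t^2]=1-\mathcal E(0)\le1$.

Fix $T$ and let $z\downarrow0$. The vector $e=z(zI+\Gamma)^{-1}\mathbf 1$ has norm at most $\sqrt T$ and tends to $(I-\Pi)\mathbf 1$. Since $\mathbf 1-u$ lies in the range of $\Pi$, we have $u'(I-\Pi)\mathbf 1=TL$. By dominated convergence, $E[u_1e_1]=E[u'e]/T\to E[L]$.

We can therefore choose positive $z_T\to0$ for which $E[L]\simeq E[u_1e_1]$. Below, $e_1$, $w$, and $M$ are evaluated at $z_T$. The exact relations (12) and (13) still hold.

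*Step 2: the leverage.* The weight $w$ is nondecreasing in the penalty. For every fixed $z>0$, Lemma 2 therefore gives

$$
\limsup E[(w-\theta_0)_+]\le\theta(z)-\theta_0=\frac{cz}{z+\sigma_*\theta(z)}\le\frac{cz}{\sigma_*\theta_0},
$$

where the equality is (15). Hence $E[(w-\theta_0)_+]\to0$. In the other direction, $E[w]=1-E\operatorname{tr}(QB)/T\ge1-P/T\to\theta_0$. It follows that $w\to\theta_0$ in $L^1$, and so in $L^6$.

*Step 3: the residual.* Let $E_1$ and $\|\cdot\|_{p,1}$ denote the expectation and $L^p$ norm given $F_2,\dots,F_T$. Under this conditioning, $M=1-\lambda_-'F_1$ is affine in $F_1$, and $E_1[u_1M]=1-\mathcal E(0)$ exactly. It remains to show that $E|\Delta|\to0$, where

$$
\Delta=E_1[u_1e_1]-\theta_0(1-\mathcal E(0))=E_1[u_1(e_1-\theta_0M)].
$$

Put $r=\|e_1-\theta_0M\|_{2,1}$ and $\delta=K\|w-\theta_0\|_{6,1}/\theta_0$, with $K$ from (23). Since $e_1=wM$, Hölder's inequality and (23) give

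$$
r\le\|w-\theta_0\|_{6,1}\|M\|_{3,1}\le\delta\,\|\theta_0M\|_{2,1}\le\delta\,(\|e_1\|_{2,1}+r).
$$

If $\delta\le1/2$, then $|\Delta|\le r\le2\delta\|e_1\|_{2,1}$. If $\delta>1/2$, the first expression for $\Delta$ gives $|\Delta|\le1+\|e_1\|_{2,1}$. In both cases,

$$
|\Delta|\le2\delta\,(1+\|e_1\|_{2,1}).
$$

By (12) and symmetry, $E[e_1^2]\le1$. Cauchy–Schwarz and Step 2 now give $E|\Delta|\le4\|\delta\|_2\le K\|w-\theta_0\|_6\to0$. $\square$

This completes the proof of Theorem 1.

## H The Role of Assumption 2

The following examples satisfy DKKM's numbered assumptions. Take $\Psi=I$, $P=P^*$, $N=2P$, $\Sigma=I/N$, and Gaussian $X_t$. Let $\nu$ be a unit vector and let $\zeta_t$ be i.i.d. $N(0,I_N)$. All sources of randomness are independent.

*Deleting (a).* Toss one fair coin $s\in\{0,1\}$ for the whole sample. Let $\varepsilon_t=\zeta_t$ and $\tilde F_t=(1+s\gamma_t)\nu$, with $\gamma_t$ i.i.d. standard normal. By (10) and (11), $E[F_tF_t'\mid s]=I+(1+s)\nu\nu'+o(1)$ in operator norm. Applying Theorem 1 given $s$ shows that

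$$
E[\hat R^M_{T+1}]\to\frac12\left(\frac1{Z^*+2}+\frac1{Z^*+3}\right).
$$

This differs from $\lim\mathcal E(Z^*)=1/(Z^*+5/2)$, so part i fails.

*Deleting (b) or (c).* Let $\tilde F_t=2s_t\nu$, with i.i.d. fair coins $s_t\in\{0,1\}$. To violate only (b), let $\varepsilon_t$ be the projection of $\zeta_t$ onto the orthogonal complement of the columns of $S_{t-1}$. To violate only (c), let $\varepsilon_t=s_t\zeta_t$ or $\varepsilon_t=0$.

In each case $F_t=0$ whenever $s_t=0$, so $E[L]\ge1/2$. By the exact identity (22), parts i, ii, and iv together would force $E[L]\to0$ when $c_{OS}\ge1$. They cannot all hold.
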